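\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}

\title{Simultaneously attainable convergence curves of GMRES\\
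with multistep matrix splitting preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One matrix splitting yields a right preconditioner for GMRES for each number $\ell$ of inner iterations.
We ask whether the convergence curves for all $\ell$ in a finite set $\cL$ can be prescribed at once by choosing the splitting, provided that they strictly satisfy the inequalities given by the inclusions of the Krylov subspaces.
The system is consistent and may be singular, and each curve is prescribed while its total number of inner iterations is below the rank.
We characterize by divisibility conditions the sets $\cL$ for which this is always possible up to a constant factor, and the sets containing $1$ for which it is always possible exactly.
For $\cL=\{1,2,\dots,L\}$, the conditions are $L\le5$ and $L\le3$, respectively.
In the same range, the numbers of outer iterations needed for one tolerance are restricted only by the inclusions, for every $\cL$.
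The splittings we construct are semiconvergent, and their eigenvalues inside the unit disk can be prescribed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let
\begin{align}
A\vx=\vb,\qquad A\in\R^{n\times n},\quad \vb\in\cR(A),\label{eq:sys}
\end{align}
be a consistent linear system, where $\cR(A)$ is the range of the possibly singular matrix $A$.
Let $A=M-N$ with $M$ nonsingular, and put $H=M^{-1}N$.
Performing $\ell$ iterations of this splitting from zero amounts to multiplying by $C^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1}$.
Such preconditioners have long been used with the conjugate gradient method \cite{DGR}, \cite{Adams} and with the generalized minimal residual (GMRES) method \cite{SS}, \cite{DO}.
Morikuni showed that if $H$ is semiconvergent, i.e., $\lim_{i\to\infty}H^i$ exists, then GMRES right-preconditioned by $C^{(\ell)}$ solves \eqref{eq:sys} without breakdown for every $\ell$ \cite[Theorem 2.4]{Mor}.
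He also showed that the search space after $k$ steps with $C^{(\ell)}$ lies in that after $k\ell$ steps with $C^{(1)}$ \cite[Proposition 2.6]{Mor}.

In practice, $\ell$ is often tuned by trying several values.
In this paper, we ask whether such inclusions are the only relations among the resulting convergence curves.
We assume exact arithmetic and no restarts.

Fix a set $\cL$ of $p\ge1$ positive integers and a bound $K$ on the total number of inner iterations.
A \emph{cell} is a pair $(\ell,m)$ with $\ell\in\cL$, $\ell\mid m$, and $1\le m\le K$.
Let $\vr_k^{(\ell)}$ be the $k$th residual of GMRES with $C^{(\ell)}$, where all runs start from the same residual $\vr_0\ne\boldsymbol0$.
The \emph{table} of the splitting is the function on the cells given by
\begin{align*}
f(\ell,m)=\|\vr^{(\ell)}_{m/\ell}\|/\|\vr_0\|,
\end{align*}
where $\|\cdot\|$ is the Euclidean norm.
The inclusions of the search spaces (see \eqref{eq:res}) give
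\begin{align}
f(\ell,m)\le f(c,j)\qquad\text{if }\ell\mid c\text{ and }j\le m.\label{eq:mono}
\end{align}
A function on the cells is \emph{admissible} if its values are in $(0,1)$ and \eqref{eq:mono} is strict for distinct cells.
It is \emph{attainable} if it is the table of some semiconvergent splitting for some system \eqref{eq:sys} of any order.
It is \emph{universally attainable} if the following stronger property holds.
For every system \eqref{eq:sys} with $\rank A>K$, every nonzero initial residual, and every real monic polynomial $\chi$ of degree $\rank A$ with all zeros in the open unit disk, it is the table of a semiconvergent splitting such that $\det(z\I-H)=\chi(z)(z-1)^{n-\rank A}$.

Two integers are \emph{comparable} if one divides the other.
A nonempty set of integers is \emph{connected} if its comparability graph is connected.
Our answer depends on the following conditions on $\cL$.
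\begin{itemize}
\item[(F)] If $B\subseteq\cL$ is connected and $c\in\cL$ divides $\lcm B$, then $c$ divides a member of $B$.
\item[(E)] Each $\ell\in\cL$ is comparable with all members of $\cL$ or does not divide $\lcm(\cL\setminus\{\ell\})$.
\end{itemize}
Under (F), every admissible table is within a factor $\sqrt p$ of a universally attainable one.
Without (F), no constant factor suffices once $K\ge\lcm\cL$ (Theorem \ref{th:factor}).
If $1\in\cL$, then all admissible tables are attainable for all $K$ if and only if (E) holds, and in that case they are universally attainable (Theorem \ref{th:exact}).
Thus \eqref{eq:mono} describes the curves for $\ell=1,2,3$ completely, apart from cases of equality, but not those for $\ell=1,2,3,4$.
Two weaker prescriptions are possible for every $\cL$: the numbers of iterations for one tolerance (Theorem \ref{th:counts}), and the curves up to a factor $\sqrt p$ and a delay of $p-1$ outer iterations (Theorem \ref{th:delay}).

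For a single curve, Greenbaum, Pt\'ak, and Strako\v s \cite{GPS} proved that monotonicity is the only restriction, whatever the nonzero eigenvalues are; see also \cite{APS}.
We use their companion matrix device to assign the spectrum.
Their theorem has been extended to Ritz values \cite{DM}, restarted GMRES \cite{VL}, and block GMRES \cite{KS}, and restrictions caused by tridiagonal Toeplitz structure are studied in \cite{CS}.
The closest work on several curves that we know is by Matalon and Spillane \cite{MS}.
They prescribe two curves of equal length for left and right preconditioning, and any number of such curves by choosing an inner product for each \cite[Theorem 22, Corollary 12]{MS}.
Here, one norm and one matrix $M$ must produce all the curves, and the search spaces differ and overlap.
This overlap is the source of the arithmetic conditions.
A related question in statistics, on the possible orderings of subsets of measurements, was treated by Cover and Van Campenhout \cite{CV}.

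We proceed as follows.
In section \ref{sec:model}, we reduce the question to one on orthogonal projections.
In sections \ref{sec:counts}, \ref{sec:factor}, and \ref{sec:exact}, we prescribe the numbers of iterations, the curves up to a factor, and the exact curves, respectively.
In section \ref{sec:ex}, we give examples and an explicit inequality that does not follow from \eqref{eq:mono}.
Section \ref{sec:conc} contains the conclusions.

\section{GMRES residuals for different numbers of inner iterations}\label{sec:model}
Without loss of generality, let $\|\vr_0\|=1$.
Put $G=MHM^{-1}=\I-AM^{-1}$, so that $AC^{(\ell)}=\I-G^\ell$.
The polynomials $(1-z)^i$ and the polynomials $1-z^i$, $1\le i\le k$, span the same space.
Hence,
\begin{align}
f(\ell,m)=\dist\bigl(\vr_0,\ \spn\{\va_j:\ell\mid j,\ 1\le j\le m\}\bigr),\qquad \va_j=(\I-G^j)\vr_0,\label{eq:res}
\end{align}
which gives \eqref{eq:mono}.
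We extend every table to all integers $m\le K$ by $f(\ell,m)=f(\ell,\ell\lfloor m/\ell\rfloor)$ for $m\ge\ell$ and $f(\ell,m)=1$ for $m<\ell$.

It is convenient to work with
\begin{align}
y=f^{-2}-1,\label{eq:y}
\end{align}
for which the inequalities \eqref{eq:mono} are reversed.
We call $y$ admissible or (universally) attainable if $f$ is so.

A \emph{model} consists of a basis $\vu_1,\dots,\vu_K$ of a Euclidean space and a vector $\vg$ in this space.
For a subspace $U$ with orthogonal projector $P_U$, put
\begin{align*}
\phi(U)=\|P_U\vg\|^2=\max\{(\vg,\vx)^2:\vx\in U,\ \|\vx\|\le1\}.
\end{align*}
The corresponding \emph{model table} is
\begin{align*}
y(\ell,m)=\phi(U(\ell,m)),\qquad U(\ell,m)=\spn\{\vu_j:\ell\mid j,\ 1\le j\le m\}.
\end{align*}

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[\rm(i)] Every model table is universally attainable.
\item[\rm(ii)] If $f$ is attainable and positive, then $f^{-2}-1$ is a limit of model tables.
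\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a model lies in the orthogonal complement of the unit vector $\vr_0$.
For a subspace $U$ of the model, we have
\begin{align}
\min_{\vu\in U}\|\vr_0-(\vg,\vu)\vr_0-\vu\|^2
=\min_{\vu\in U}\bigl[(1-(\vg,\vu))^2+\|\vu\|^2\bigr]=\frac1{1+\phi(U)},\label{eq:dist}
\end{align}
since the minimizer is a multiple of $P_U\vg$.

(i) Let $r=\rank A>K$, and embed the model isometrically in $\cR(A)\cap\vr_0^\perp$.
The vectors $\vs_0=\vr_0$ and $\vs_j=\vr_0-(\vg,\vu_j)\vr_0-\vu_j$, $1\le j\le K$, are linearly independent.
Complete them to a basis $\vs_0,\dots,\vs_{r-1}$ of $\cR(A)$.
Let $G$ act on $\cR(A)$ as the companion matrix of $\chi$ in this basis, so that $G\vs_{j-1}=\vs_j$ for $1\le j<r$, and as the identity on $\cR(A)^\perp$.
Then $G$ is semiconvergent and has the required characteristic polynomial.
Since $\chi(1)\ne0$, we have $\cR(\I-G)=\cR(A)$.
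Hence $A=(\I-G)M$ for a nonsingular $M$, and $H=M^{-1}GM$.
As $\va_j=(\vg,\vu_j)\vr_0+\vu_j$ for $j\le K$, the claim follows from \eqref{eq:res} and \eqref{eq:dist}.

(ii) Since $G^i(\I-G)\to0$, the restriction of $G$ to $\cR(A)=\cR(\I-G)$ has spectral radius less than one.
Hence $\I-G^\ell$ is invertible on $\cR(A)$.
Let $(\ell,m)$ be a cell.
If $q(\I-G^\ell)\vr_0=\boldsymbol0$ for a nonzero polynomial $q$ of degree at most $m/\ell$, then we may cancel powers of $\I-G^\ell$ and scale so that $q(0)=1$.
This gives $f(\ell,m)=0$, which is excluded.
Therefore, the vectors $\va_j$ in \eqref{eq:res} are linearly independent for each cell.

Write $\va_j=\alpha_j\vr_0+\vw_j$ with $\vw_j\perp\vr_0$, and let $\ve_j$ denote the $j$th standard basis vector.
For $\epsilon>0$, put $\vu_j=\vw_j\oplus\epsilon\ve_j\in\R^n\oplus\R^K$, and take $\vg$ in their span with $(\vg,\vu_j)=\alpha_j$ for all $j$.
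Let $y_\epsilon$ be the table of this model.
By \eqref{eq:dist}, $(1+y_\epsilon(\ell,m))^{-1/2}$ is the distance from $\vr_0\oplus\boldsymbol0$ to the span of the vectors $\va_j\oplus\epsilon\ve_j$ with $\ell\mid j$, $j\le m$.
By the independence just shown, it tends to $f(\ell,m)$ as $\epsilon\to0$.
\end{proof}

The matrix $M$ in (i) has no particular structure.
If $A$ may be chosen instead, then the same $G$ arises from the Richardson splitting $M=\I$ of $A=\I-G$, and from the shift splitting $M=(\I+A)/2$ of $A=(\I-G)(\I+G)^{-1}$.
These matrices $A$ need not be positive semidefinite.

\section{Prescribing the numbers of outer iterations}\label{sec:counts}
Let $k_\ell$ be the first $k$ with $\|\vr_k^{(\ell)}\|\le\varepsilon\|\vr_0\|$, where $0<\varepsilon<1$.
It follows from \eqref{eq:mono} that
\begin{align}
\ell k_\ell\le ck_c\qquad\text{for all }\ell,c\in\cL\text{ with }\ell\mid c.\label{eq:counts}
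\end{align}
We show that there is no other restriction, even if each run is to nearly stagnate until its last step.

\begin{theorem}\label{th:counts}
Let positive integers $k_\ell$, $\ell\in\cL$, satisfy \eqref{eq:counts}, let $K\ge\max_\ell\ell k_\ell$, and let $0<\varepsilon<\gamma<1$.
Then there is a universally attainable table $f$ with
\begin{align*}
f(\ell,\ell(k_\ell-1))>\gamma,\qquad f(\ell,\ell k_\ell)<\varepsilon\qquad\text{for all }\ell\in\cL.
\end{align*}
\end{theorem}
\begin{proof}
Put $m_\ell=\ell k_\ell$, and choose $\tau>0$ with $p\tau^2/\varepsilon^2<\gamma^{-2}-1$.
In a vector space with basis $\vu_1,\dots,\vu_K$, put $\vz_\ell=\vu_{m_\ell}+\tau\vu_\ell$ for $\ell\in\cL$.
Since $m_\ell\ge\ell$, the vectors $\vz_\ell$ and the vectors $\vu_j$, $j\notin\cL$, together form a basis.
For $t>0$, define the inner product so that this basis is orthogonal, $\|\vz_\ell\|=1$, and $\|\vu_j\|=t$ for $j\notin\cL$.
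Put $\vg=\varepsilon^{-1}\sum_\ell\vz_\ell$.
Since $\vz_\ell\in U(\ell,m_\ell)$, the model table satisfies $y(\ell,m_\ell)\ge\varepsilon^{-2}$.

Fix $d\in\cL$, put $m=m_d-d$, and consider a vector of $U(d,m)$ of the form $\vx=\sum_\ell\alpha_\ell\vz_\ell$.
We claim that $\alpha_\ell=0$ whenever $d\nmid\ell$.
Otherwise, take the least $\ell$ with $d\nmid\ell$ and $\alpha_\ell\ne0$.
If $\vu_\ell$ occurs in $\vz_c$, then $c\mid\ell$ and thus $d\nmid c$, so that $c=\ell$ or $\alpha_c=0$.
Hence $\vu_\ell$ has a nonzero coefficient in $\vx$, contrary to $\vx\in U(d,m)$.

By the claim and \eqref{eq:counts}, $\alpha_\ell\ne0$ implies $m_\ell\ge m_d>m$.
The coefficients of the vectors $\vu_j$, $j>m$, in $\vx$ vanish, and summing them gives
\begin{align*}
\sum_\ell\alpha_\ell+\tau\sum_{\ell>m}\alpha_\ell=0.
\end{align*}
Thus $(\sum_\ell\alpha_\ell)^2\le p\tau^2\sum_\ell\alpha_\ell^2$.

Now take any $\vx_t\in U(d,m)$ with $\|\vx_t\|\le1$, and let $t\to\infty$.
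In the orthogonal basis, its coordinates $\alpha_\ell$ along the $\vz_\ell$ satisfy $\sum_\ell\alpha_\ell^2\le1$, its other coordinates tend to zero, and $(\vg,\vx_t)=\varepsilon^{-1}\sum_\ell\alpha_\ell$.
Every accumulation point is therefore of the form considered above, and $\limsup_{t\to\infty}y(d,m)\le p\tau^2/\varepsilon^2<\gamma^{-2}-1$.
Take $t$ large and apply Lemma \ref{lem:model}(i).
\end{proof}

\section{Prescribing the curves up to a constant factor}\label{sec:factor}
Put $D(m)=\{\ell\in\cL:\ell\mid m\}$.
The vector $\vu_m$ enters the search spaces of all the runs $\ell\in D(m)$ at once.
We first give a condition under which it can supply a prescribed increment to each of them.

\begin{lemma}\label{lem:rot}
Let $\delta$ be a positive function on the cells.
Assume that whenever a level set $\{\ell\in D(m):\delta(\ell,m)\ge t\}$ differs from $D(m)$, each of its connected components $B$ satisfies $D(\lcm B)=B$.
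Then $y(\ell,m)=\sum_{j\le m,\ \ell\mid j}\delta(\ell,j)$ is a model table.
\end{lemma}
\begin{proof}
Take a vector space with basis $\vu_1,\dots,\vu_K$, whose inner product will be chosen last.
For $m=1,\dots,K$, we define the value $\psi(\vu_m)$ of a linear functional $\psi$ and a basis $\vv_1^m,\dots,\vv_m^m$ of $\spn\{\vu_1,\dots,\vu_m\}$ such that
\begin{align*}
V(\ell,m)=\{\vv_j^m:\ell\mid j,\ j\le m\}
\end{align*}
spans $U(\ell,m)$ for every $\ell\in\cL$.
We always put $\vv_m^m=\vu_m$, and $\vv_j^m=\vv_j^{m-1}$ for $j<m$ unless stated otherwise.
If $D(m)$ is empty, we put $\psi(\vu_m)=0$.

Suppose that $D(m)$ is nonempty.
Consider the family consisting of $D(m)$ and the components of the level sets other than $D(m)$.
Any two members are nested or disjoint, so they form a tree with root $D(m)$.
For a node $B$, put $\delta_B=\min_{\ell\in B}\delta(\ell,m)$.
The smallest node $B(\ell)$ containing $\ell\in D(m)$ lies in the level set for $t=\delta(\ell,m)$, and hence $\delta_{B(\ell)}=\delta(\ell,m)$.
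For a node $B$ other than the root, $j_B=\lcm B$ divides $m$ and $D(j_B)=B$.
Hence the indices $j_B$ are distinct and less than $m$.

Put $\vw_{D(m)}=\vu_m$ and $\psi(\vu_m)=\sqrt{\delta_{D(m)}}$, and descend the tree.
For a node $B$ with parent $B'$ and $j=j_B$, choose $\theta\in(-\pi/2,\pi/2)$ such that
\begin{align*}
\sqrt{\delta_B}\cos\theta+\psi(\vv_j^{m-1})\sin\theta=\sqrt{\delta_{B'}}.
\end{align*}
This is possible, since the left-hand side is at least $\sqrt{\delta_{B'}}>0$ at $\theta=0$ and is nonpositive at one of $\pm\pi/2$.
Define $\vw_B$ and then $\vv_j^m$ by the plane rotation
\begin{align}
\vw_{B'}=\cos\theta\,\vw_B+\sin\theta\,\vv_j^{m-1},\qquad
\vv_j^m=-\sin\theta\,\vw_B+\cos\theta\,\vv_j^{m-1}.\label{eq:rot}
\end{align}
Then $\psi(\vw_B)=\sqrt{\delta_B}$ for every node.
Inverting the rotations from the root downward expresses all $\vw_B$ and $\vv_j^{m-1}$ in terms of $\vv_1^m,\dots,\vv_m^m$, so these vectors form a basis.

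Recall that $\ell\mid j_B$ if and only if $\ell\in B$.
If $\ell\nmid m$, then $V(\ell,m)=V(\ell,m-1)$.
If $\ell\mid m$, then the nodes containing $\ell$ form the path from $B(\ell)$ to the root, and the rotations along this path transform
\begin{align}
V(\ell,m-1)\cup\{\vw_{B(\ell)}\}\quad\text{into}\quad V(\ell,m).\label{eq:path}
\end{align}
By \eqref{eq:rot}, $\vu_m$ is a nonzero multiple of $\vw_{B(\ell)}$ modulo $U(\ell,m-1)$.
Hence $V(\ell,m)$ spans $U(\ell,m)$, which completes step $m$.

Finally, declare $\vv_1^K,\dots,\vv_K^K$ orthonormal and let $\vg$ represent $\psi$.
By descending induction on $m$, both families in \eqref{eq:path} are orthonormal.
Therefore $\phi(U(\ell,m))-\phi(U(\ell,m-1))=\psi(\vw_{B(\ell)})^2=\delta(\ell,m)$ for every cell.
\end{proof}

In the proofs of necessity below, we place all models in $\R^K$, and convergence of subspaces means convergence of their orthogonal projectors.
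A sequence of subspaces of a fixed dimension has a convergent subsequence.
The limit preserves dimensions and inclusions.

\begin{theorem}\label{th:factor}
\begin{enumerate}
\item[\rm(i)] If {\rm(F)} holds, then for every $K$ and every admissible $f$ there is a universally attainable $\tilde f$ with $f/\sqrt p\le\tilde f\le f$.
\item[\rm(ii)] If {\rm(F)} fails and $K\ge\lcm\cL$, then for every $\Gamma\ge1$ there is an admissible $f$ such that no attainable $\tilde f$ satisfies $f/\Gamma\le\tilde f\le\Gamma f$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) With $y$ as in \eqref{eq:y}, put
\begin{align*}
\delta(\ell,m)=\sum_{c\in D(m),\ \ell\mid c}\bigl[y(c,m)-y(c,m-1)\bigr].
\end{align*}
All the terms are positive, so $\delta(d,m)\ge\delta(\ell,m)>0$ for $d\mid\ell$.
Hence a component $B$ of a level set contains all the divisors in $\cL$ of its members, and (F) gives $D(\lcm B)=B$.
By Lemma \ref{lem:rot}, $\tilde y(\ell,m)=\sum_{c\in\cL,\ \ell\mid c}y(c,m)$ is a model table.
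By admissibility, $y\le\tilde y\le py$, and the claim follows from Lemma \ref{lem:model}(i).

(ii) Let $B\subseteq\cL$ be connected, and let $c\in\cL$ divide $m=\lcm B$ but no member of $B$.
For $R>1$, define an admissible table on the cells by
\begin{align*}
y_R(\ell,j)=\begin{cases}R^{2m-1}/\ell&\text{if }j=m\text{ and }c\mid\ell,\\ R^{2j}/\ell&\text{otherwise.}\end{cases}
\end{align*}
Suppose that the claim fails for some $\Gamma$.
By Lemma \ref{lem:model}(ii), there are models $(\vu_j^R,\vg_R)$ whose tables $\tilde y_R$ are such that $\tilde y_R/y_R$ stays between two positive constants as $R\to\infty$.
Pass to a sequence $R\to\infty$ along which each subspace $U_R(\ell,j)$ tends to a limit $U_*(\ell,j)$ and $\vu_m^R/\|\vu_m^R\|$ tends to a unit vector $\vu$.

Let $\ell\in B$, let $(\ell,j)$ be a cell, and let $\vx_R\in U_R(\ell,j)$ tend to $\vu$.
Then
\begin{align}
\vu\in U_*(\ell,j-1)\iff R^{-j}(\vg_R,\vx_R)\to0.\label{eq:test}
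\end{align}
Indeed, write $\vx_R=\vx_R'+\xi_R\vw_R$, where $\vx_R'\in U_R(\ell,j-1)$ and $\vw_R\in U_R(\ell,j)$ is a unit vector orthogonal to $U_R(\ell,j-1)$.
We have $(\vg_R,\vx_R')=O(R^{j-1})$ and $|\xi_R|\to\dist(\vu,U_*(\ell,j-1))$.
Moreover, $(\vg_R,\vw_R)^2=\tilde y_R(\ell,j)-\tilde y_R(\ell,j-1)$ is of exact order $R^{2j}$, since $c\nmid\ell$.
This proves \eqref{eq:test}.

For $\ell\in B$, we have $\vu\in U_*(\ell,m)$.
Let $j_\ell$ be the least $j$ with $\vu\in U_*(\ell,j)$, which is a positive multiple of $\ell$.
Let $d,\ell\in B$ with $d\mid\ell$, and let $\vx_R$ be the projection of $\vu$ onto $U_R(\ell,j_\ell)\subseteq U_R(d,j_\ell)$.
Applying \eqref{eq:test} first for $\ell$ and then for $d$ gives $\vu\in U_*(d,j_\ell)\setminus U_*(d,j_\ell-1)$, i.e., $j_d=j_\ell$.
Since $B$ is connected, all the $j_\ell$ are equal.
Their value is a positive multiple of $\lcm B$ not exceeding $m$, and hence it is $m$.

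Now \eqref{eq:test} for $\vx_R=\vu_m^R/\|\vu_m^R\|$ shows that $R^{-m}(\vg_R,\vx_R)$ does not tend to zero.
However, $\vx_R\in U_R(c,m)$ gives $(\vg_R,\vx_R)^2\le\tilde y_R(c,m)=O(R^{2m-1})$, a contradiction.
\end{proof}

The proof of (ii) exhibits a relation which \eqref{eq:mono} misses.
If the runs in a connected set $B$ keep pace with each other and converge fast enough, then the run with $\lcm B$ inner iterations cannot lag far behind after its first step.
The next theorem shows that such relations disappear if a short delay is allowed.

\begin{theorem}\label{th:delay}
For every $\cL$, every $K$, and every admissible $f$, there is a universally attainable $\tilde f$ such that, for all cells,
\begin{align*}
f(\ell,m)/\sqrt p\le\tilde f(\ell,m)\le f(\ell,m-(p-1)\ell).
\end{align*}
\end{theorem}
\begin{proof}
The case $p=1$ follows from Theorem \ref{th:factor}(i), so let $p\ge2$.
At each time $m=1,\dots,K$ with $D(m)\ne\emptyset$, select one member $c_m\in D(m)$ as follows.
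Let $s_c(m)$ be the last time not exceeding $m$ at which $c$ was selected, or zero if there is none.
Choose $c_m$ to minimize $s_c(m-1)$ over $c\in D(m)$.

Each $\ell$ is selected at least once among any $p$ consecutive multiples of $\ell$ in $[1,K]$.
Otherwise, some $c\ne\ell$ is selected at two of these times, and the second selection violates the rule.
Hence $s_\ell(m)\ge m-(p-1)\ell$ for every cell.

For $\epsilon>0$, put $\delta(\ell,m)=\epsilon+y(c_m,m)-y(c_m,s_{c_m}(m-1))$ if $\ell\mid c_m$, and $\delta(\ell,m)=\epsilon$ otherwise.
The only possible level set other than $\emptyset$ and $D(m)$ is $D(c_m)$, which is connected and has least common multiple $c_m$.
By Lemma \ref{lem:rot},
\begin{align*}
\tilde y(\ell,m)=\epsilon m/\ell+\sum_{c\in\cL,\ \ell\mid c}y(c,s_c(m))
\end{align*}
is a model table.
The sum is at least $y(\ell,m-(p-1)\ell)$, and it is strictly less than $p\,y(\ell,m)$ by admissibility and $p\ge2$.
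Take $\epsilon$ small and apply Lemma \ref{lem:model}(i).
\end{proof}

\section{Prescribing the curves exactly}\label{sec:exact}
In this section, the one-step preconditioner is among those compared, i.e., $1\in\cL$.
We adjust one residual norm at a time by means of the following lemma.

\begin{lemma}\label{lem:ivt}
Let $\vz$ and $\vv$ be linearly independent modulo a subspace $U$, and let $\phi(U)<t<\phi(U+\R\vz)$.
Then $\phi(U+\R(\vz+\tau\vv))=t$ for some $\tau\in\R$.
\end{lemma}
\begin{proof}
We may assume that $\vz,\vv\perp U$.
Then
\begin{align*}
\phi(U+\R(\vz+\tau\vv))-\phi(U)=(\vg,\vz+\tau\vv)^2/\|\vz+\tau\vv\|^2
\end{align*}
is continuous in $\tau$.
It has a zero if $(\vg,\vv)\ne0$, and it tends to zero as $\tau\to\infty$ otherwise.
The intermediate value theorem gives the claim.
\end{proof}

\begin{theorem}\label{th:exact}
Assume that $1\in\cL$.
\begin{enumerate}
\item[\rm(i)] If {\rm(E)} holds, then for every $K$, every admissible table is universally attainable.
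\item[\rm(ii)] If {\rm(E)} fails and $K\ge\lcm\cL$, then there is a nonempty open set of admissible tables none of which is attainable.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $y$ be admissible.
In $\R^K$, put $E_m=\spn\{\ve_1,\dots,\ve_m\}$ and
\begin{align*}
\vg=\sum_{j=1}^K\sqrt{y(1,j)-y(1,j-1)}\,\ve_j.
\end{align*}
We choose $\vu_m\in E_m\setminus E_{m-1}$ successively so that $\phi(U(\ell,m))=y(\ell,m)$ for all $\ell\in\cL$.
Suppose that $\vu_1,\dots,\vu_{m-1}$ have been chosen.
For $\ell\in D(m)$, write $U_\ell=U(\ell,m-1)$ and $t_\ell=y(\ell,m)$, so that $\phi(U_\ell)<t_\ell$.

Let $1=d_1<\dots<d_s$ be the members of $D(m)$ which are comparable with all members of $\cL$.
Each of them divides the next.
We construct $\vz_i\in E_m\setminus E_{m-1}$, $1\le i\le s$, such that
\begin{align}
\phi(\R\vz_i)=t_{d_i},\qquad\phi(U_{d_h}+\R\vz_i)=t_{d_h}\quad\text{for }h\le i.\label{eq:chain}
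\end{align}
Take $\vz_1=P_{E_m}\vg$.
Given $\vz_i$ with $i<s$, put $d=d_{i+1}$.
Then $\phi(U_d)<t_d<t_{d_i}\le\phi(U_d+\R\vz_i)$ and $\vu_{d_i}\in E_{m-1}\setminus U_d$.
Lemma \ref{lem:ivt} gives $W=U_d+\R(\vz_i+\tau\vu_{d_i})$ with $\phi(W)=t_d$.
Put $\vz_{i+1}=P_W\vg$.
Since $\phi(\R\vz_{i+1})=t_d>\phi(U_d)$, this vector is not in $U_d$.
Hence $W=U_d+\R\vz_{i+1}$ and $\vz_{i+1}\notin E_{m-1}$.
For $h\le i$, we have $U_d+\R\vu_{d_i}\subseteq U_{d_h}$ and thus $U_{d_h}+\R\vz_{i+1}=U_{d_h}+\R\vz_i$.
This proves \eqref{eq:chain} for $i+1$.

Let $c$ be one of the remaining members of $D(m)$.
By (E), it does not divide $j_c=\lcm(D(m)\setminus\{c\})$.
Hence $j_c$ is a proper divisor of $m$, and $\vu_{j_c}$ lies in $U_\ell$ for all $\ell\in D(m)\setminus\{c\}$ but not in $U_c$.
Also $c\nmid d_s$, so $d_s$ is a proper divisor of $c$, and $\phi(U_c)<t_c<t_{d_s}\le\phi(U_c+\R\vz_s)$.
Lemma \ref{lem:ivt} gives $\tau_c$ with $\phi(U_c+\R(\vz_s+\tau_c\vu_{j_c}))=t_c$.
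Put
\begin{align*}
\vu_m=\vz_s+\sum_c\tau_c\vu_{j_c}.
\end{align*}
This vector equals $\vz_s$ modulo each $U_{d_h}$, and $\vz_s+\tau_c\vu_{j_c}$ modulo $U_c$.
Hence $\phi(U_\ell+\R\vu_m)=t_\ell$ for all $\ell\in D(m)$.
Thus $y$ is a model table, and Lemma \ref{lem:model}(i) applies.

(ii) There are incomparable $a,d\in\cL$ with $a\mid\lcm(\cL\setminus\{a\})$.
The set $\cL\setminus\{a\}$ contains $1$ and hence is connected.
If $a$ divides none of its members, then (F) fails, and the claim follows from Theorem \ref{th:factor}(ii) with $\Gamma=2$.

Otherwise, let $c\in\cL$ be a proper multiple of $a$, put $m=\lcm(c,d)$, and define on the cells
\begin{align}
y_*(\ell,j)=\begin{cases}m-a&\text{if }j=m\text{ and }a\mid\ell,\\ j&\text{otherwise.}\end{cases}\label{eq:star}
\end{align}
A multiple of $a$ below $m$ is at most $m-a$.
Hence $y_*(\ell,j)\ge y_*(\ell',j')$ for $\ell\mid\ell'$ and $j'\le j$, and $y_*(\ell,j)+\epsilon j/\ell$ is admissible for all $\epsilon>0$.
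The admissible tables form an open set.
By Lemma \ref{lem:model}(ii), it therefore suffices to show that $y_*$ is not a limit of model tables.

Suppose that it is.
In these models, $\|\vg\|^2=y(1,K)$ is bounded.
Passing to a subsequence, we obtain limits $\vg$, $U_*(\ell,j)$, and $\vu=\lim\vu_m/\|\vu_m\|$, with $\phi(U_*(\ell,j))=y_*(\ell,j)$ and
\begin{align}
\boldsymbol0\ne\vu\in U_*(c,m)\cap U_*(d,m).\label{eq:meet}
\end{align}
Let $\vg_j$ be the projection of $\vg$ onto $U_*(1,j)$.
Since $\|\vg_j\|^2=j$ is strictly increasing, $\vg_1,\dots,\vg_m$ are linearly independent.

If $U\subseteq U'$ and $\phi(U)=\phi(U')$, then $P_U\vg=P_{U'}\vg$.
Hence the projection of $\vg$ onto $U_*(\ell,j)$ is $\vg_j$ for every cell with $y_*(\ell,j)=j$.
This includes $(d,m)$, since $a\nmid d$.
Furthermore, $\phi$ takes the value $m-a$ on each of the three spaces
\begin{align*}
U_*(a,m-a)\subseteq U_*(a,m)\supseteq U_*(c,m),
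\end{align*}
and hence $\vg_{m-a}\in U_*(c,m)$.
Neither $c$ nor $d$ divides $m-a$.
Counting dimensions gives
\begin{align*}
U_*(d,m)&=\spn\{\vg_j:d\mid j,\ j\le m\},\\
U_*(c,m)&=\spn\bigl(\{\vg_j:c\mid j,\ j<m\}\cup\{\vg_{m-a}\}\bigr).
\end{align*}
Since $m=\lcm(c,d)$, the two sets of indices are disjoint.
This contradicts \eqref{eq:meet}.
\end{proof}

For $\cL=\{1\}$, $A$ nonsingular, and $K=n-1$, part (i) is the strictly decreasing case of \cite{GPS}, with the eigenvalues of $AM^{-1}$ in the disk $|z-1|<1$.

\section{Examples}\label{sec:ex}
\subsection{Sets of numbers of inner iterations}
Condition (E) holds for every set $\{1,c,d\}$, for every divisibility chain such as $\{1,2,4,\dots,2^s\}$, and for $1$ together with any finite set of pairwise coprime integers.
The set $\{6,10,15\}$ satisfies (F), since its connected subsets are singletons, whereas $\{1,6,10,15\}$ does not.
For consecutive integers, we have the following.

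\begin{corollary}
Let $\cL=\{1,2,\dots,L\}$ and $K\ge\lcm\cL$.
All admissible tables are attainable if and only if $L\le3$.
All admissible tables are within a common constant factor of attainable ones if and only if $L\le5$.
\end{corollary}
\begin{proof}
Condition (E) holds for $L\le3$.
It fails for $L\ge4$, since $2$ is incomparable with $3$ and divides $4$.
Condition (F) holds for $L\le5$, since a prime power dividing $\lcm B$ divides a member of $B$.
It fails for $L\ge6$ with $B=\{1,2,3\}$ and $c=6$.
Apply Theorems \ref{th:exact} and \ref{th:factor}.
\end{proof}

For $L=4$, the table \eqref{eq:star} with $(a,c,d)=(2,4,3)$ is $f(\ell,j)=(j+1)^{-1/2}$, except that $f(2,12)=f(4,12)=11^{-1/2}$.
No table sufficiently close to it is attainable.

\subsection{An inequality for one, two, three, and six inner iterations}
For $\cL=\{1,2,3,6\}$, the failure of (F) can be expressed by an explicit inequality.

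\begin{proposition}\label{prop:six}
Let $\cL=\{1,2,3,6\}$ and $K\ge6$.
If $f$ is attainable with values in $(0,1)$, then $\eta=\sqrt{f^{-2}-1}$ satisfies
\begin{align}
\frac{\eta(3,3)-\eta(2,4)}{\eta(1,4)}\le
\frac{\eta(3,3)+\eta(6,6)}{\eta(3,6)}+\frac{\eta(2,4)+\eta(6,6)}{\eta(2,6)}.\label{eq:six}
\end{align}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:model}(ii), it suffices to consider a model with a positive table, and we may take $\|\vu_j\|=1$.
For a unit vector $\vu\notin U$ and $\sigma=\dist(\vu,U)$, we have
\begin{align*}
\sigma^2\phi(U+\R\vu)=\sigma^2\phi(U)+(\vg,\vu-P_U\vu)^2,\qquad (\vg,P_U\vu)^2\le(1-\sigma^2)\phi(U).
\end{align*}
Consequently,
\begin{align}
|(\vg,\vu)|-\sqrt{\phi(U)}\le\sigma\sqrt{\phi(U+\R\vu)}\le|(\vg,\vu)|+\sqrt{\phi(U)}.\label{eq:two}
\end{align}
Decomposing $\vu_3$ along $\vu_6$ and using $\dist(\vu_3,\R\vu_6)=\dist(\vu_6,\R\vu_3)$ gives
\begin{align*}
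\dist(\vu_3,U(2,4))\le\dist(\vu_6,U(3,3))+\dist(\vu_6,U(2,4)).
\end{align*}
Bound the left-hand side from below by \eqref{eq:two} and the inclusion $U(2,4)+\R\vu_3\subseteq U(1,4)$.
Bound the two terms on the right from above by \eqref{eq:two}.
This yields \eqref{eq:six}.
\end{proof}

For instance, the following table $f(\ell,m)$ is admissible for $0<\epsilon\le0.07$.
\begin{center}
\begin{tabular}{c|cccccc}
$m$&1&2&3&4&5&6\\\hline
$\ell=1$&0.95&0.85&0.55&0.5&0.4&$\epsilon/2$\\
$\ell=2$&&0.9&&0.8&&$\epsilon$\\
$\ell=3$&&&0.6&&&$\epsilon$\\
$\ell=6$&&&&&&0.6
\end{tabular}
\end{center}
Here $\eta(3,3)=\eta(6,6)=4/3$, $\eta(2,4)=3/4$, and $\eta(1,4)=\sqrt3$.
Inequality \eqref{eq:six} requires $\sqrt{\epsilon^{-2}-1}\le57\sqrt3/7$, which implies $\epsilon>0.0707$.
Hence the table is not attainable.
By Theorem \ref{th:exact}, it becomes universally attainable when any one of the last three rows is deleted.

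\section{Conclusions}\label{sec:conc}
We studied the joint behavior of GMRES for several numbers of inner iterations of one semiconvergent splitting.
While the total number of inner iterations is below the rank, the inclusions of the Krylov subspaces are the only restriction on the numbers of outer iterations for one tolerance.
All admissible families of curves can be attained up to a constant factor precisely under (F) and, if $1\in\cL$, exactly precisely under (E).

The negative results apply to every semiconvergent splitting.
The positive results use splittings constructed for the purpose, and a structured class, such as the Hermitian and skew-Hermitian splittings of positive semidefinite matrices, may obey further restrictions.
We have not determined the criterion for exact prescription when $1\notin\cL$, which cases of equality in \eqref{eq:mono} are attainable, or the best factor and delay in section \ref{sec:factor}.

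\end{document}
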